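# Dendrograms, Minimum Spanning Trees and Feature Selection: Upper and Lower Bounds on Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature selection for single linkage clustering can be posed as the problem of choosing $p$ features for which $n$ individuals have a shortest minimum spanning tree. This problem is known to be NP-hard. In this work, its approximability is bounded from both sides. For real data with Manhattan distances, a deterministic polynomial-time algorithm with ratio $O(n/\log\log n)$ is designed. For binary data and every $\varepsilon>0$, it is proved that no polynomial-time algorithm has ratio $n^{1-\varepsilon}$ unless P = NP, ratio $n/(\log n)^{\varepsilon}$ under the randomized Almost-Exponential Time Hypothesis, or ratio $n/(\log\log n)^{2+\varepsilon}$ under the Strongish Planted Clique Hypothesis. Under the last hypothesis, the best possible ratio for Manhattan distances is thus determined up to a factor $(\log\log n)^{1+\varepsilon}$.

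**Keywords:** Combinatorial optimization, Feature selection, Single linkage, Minimum spanning tree, Approximation.

## 1 Introduction

Data sets often record many more features than are needed to group their individuals, and discarding some of them is a usual step before clustering. In hierarchical clustering, the retained features must serve every level of the dendrogram at once. For the single linkage method, the dendrogram can be read from a minimum spanning tree (Gower and Ross [1969]), so the length of that tree is a natural criterion.

In Labbé et al. [2023], the authors introduce the resulting Feature Selection Minimum Spanning Tree problem (FSMST) and develop exact methods for it. Their Theorem 1 states that FSMST is NP-hard. Its proof adapts a problem of Benati et al. [2018] and uses costs that violate the triangle inequality. Hence it does not cover distances computed from a data matrix, and it gives no information on approximate solutions for such distances.

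Related problems have also been studied. In Charikar et al. [2000], the approximability of several combinatorial feature selection problems is analyzed. In Bandyapadhyay et al. [2021], feature selection for clustering around a given number of centers is shown to be W[1]-hard on binary data. In Lendl et al. [2019], the authors consider interaction costs between two combinatorial structures, a framework that contains FSMST. To our knowledge, no approximation algorithm or inapproximability factor has been published for FSMST.

This paper addresses that gap. Its contributions are the following, where $n$ is the number of individuals and $\varepsilon>0$ is arbitrary.

i. The NP-hardness of FSMST is strengthened to NP-hardness of approximation within $n^{1-\varepsilon}$ on binary data.

ii. On binary data, the factor is raised to $n/(\log n)^{\varepsilon}$ under the randomized Almost-Exponential Time Hypothesis, and to $n/(\log\log n)^{2+\varepsilon}$ under the Strongish Planted Clique Hypothesis.

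iii. An algorithm with ratio $O(n/\log\log n)$ is given for Manhattan distances. It has ratio $o(n)$ whenever the costs of each feature satisfy the triangle inequality.

The paper is organized as follows. Section 2 contains the definitions and the main results. A first reduction is presented in Section 3 and the stronger lower bounds in Section 4. Section 5 is devoted to the algorithm, and Section 6 to conclusions.

## 2 Notation, problem definition, hypotheses and main results

Let $V$ be a set of $n$ individuals and $K$ a set of $m$ features. Let $c^k_{ij}=c^k_{ji}\ge0$ be the rational cost of the pair $i,j\in V$ for feature $k$, with $c^k_{ii}=0$. For $S\subseteq K$, let $\mathrm{MST}(S)$ be the length of a minimum spanning tree on $V$ for the costs $\sum_{k\in S}c^k$. Given $p\le m$, Problem FSMST is
$$v^*=\min\{\mathrm{MST}(S): S\subseteq K,\ |S|=p\}.$$
An algorithm has ratio $\alpha(n)$ if, for all large $n$, it returns a feasible $S$ with $\mathrm{MST}(S)\le\alpha(n)v^*$.

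An instance is *metric* if every $c^k$ satisfies the triangle inequality. It is *Manhattan* if $c^k_{ij}=|a_{ik}-a_{jk}|$ for a given matrix $(a_{ik})$, and *binary* if moreover all $a_{ik}\in\{0,1\}$. Individuals are then identified with rows. We write $[t]=\{1,\dots,t\}$ and $\log=\log_2$. "With high probability" means with probability tending to one.

The following example shows that features cannot be assessed one at a time.

**Example 1.** *Let the individuals be the $n=2^p$ points of $\{0,1\}^p$. Take as features the $p$ coordinates and $p-1$ further copies of the first one. Each feature alone gives a tree of length 1. The $p$ coordinates give length $n-1$, whereas the first coordinate and its copies give length $p$.*

**Remark 1.** *Without the triangle inequality, no finite ratio is possible unless P = NP.* Let the features be the vertices of a graph. Take two hubs joined at cost zero, and one individual for each edge $uv$. Its link to the first hub costs 1 for feature $u$ and 0 for the others. Its link to the second hub costs 1 for feature $v$ and 0 for the others. All remaining costs are 1. Then $v^*=0$ exactly when the graph has an independent set of size $p$.

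Besides P ≠ NP, two hypotheses are used, each for one statement only. The first is the randomized version of Almost-ETH, which Manurangsi [2026] proposed after the refutation of the Exponential Time Hypothesis. The second is due to Manurangsi et al. [2021].

**Hypothesis 1 (randomized Almost-ETH).** *For every $\gamma>0$, no bounded-error randomized algorithm decides 3SAT with $M$ clauses in time $O(2^{M^{1-\gamma}})$.*

**Hypothesis 2 (Strongish Planted Clique Hypothesis).** *There is $\delta\in(0,1/2)$ for which no randomized algorithm running in time $N^{o(\log N)}$ both rejects the random graph $\mathcal G(N,1/2)$, and accepts that graph with a planted clique of size $\lceil N^\delta\rceil$, each with probability at least $2/3$.*

The next two theorems are the main results.

**Theorem 1.** *Let $\varepsilon>0$. Even on binary instances with $m\le n$, no polynomial-time algorithm for FSMST has ratio*

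*i. $n^{1-\varepsilon}$, unless P = NP;*

*ii. $n/(\log n)^{\varepsilon}$, under Hypothesis 1;*

*iii. $n/(\log\log n)^{2+\varepsilon}$, under Hypothesis 2.*

**Theorem 2.** *FSMST has a deterministic polynomial-time algorithm with ratio $O(n/\log\log n)$ on Manhattan instances. For every fixed $0<\gamma<1/2$, it has one with ratio $O(n/(\log\log n)^\gamma)$ on metric instances.*

Under Hypothesis 2, the best polynomial-time ratio therefore has the form $n/(\log\log n)^{\Theta(1)}$ for each of the three classes of instances.

## 3 First reduction

We use the result of Zuckerman [2007], which derandomizes Håstad [1999]: for every $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\eta}$ from those with independence number at most $N^\eta$. As in Bandyapadhyay et al. [2021], an independent set will turn all rows into zero or unit vectors. The large gap comes from assigning many rows to each clique.

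*Proof of Theorem 1.i.* Fix $t\ge3$ and $\eta=1/(4t)$, and let $G$ be such a graph with $N$ large. Put $L=N^t$, $p_0=\lceil\sqrt N\rceil$ and $p=p_0L$. The features are the pairs $(v,x)\in V(G)\times[L]$.

For every $t$-clique $Q$ and every map $\varphi:Q\to[L]$, create a row with ones exactly in the features $(v,\varphi(v))$, $v\in Q$. There are fewer than $N^{t^2+t}$ such rows. Add zero rows until $n=N^{t^2+t}$.

If $I$ is an independent set of size $p_0$, select $I\times[L]$. Every row then has at most one nonzero selected entry. Joining equal rows at no cost, and the distinct rows to a zero row, gives $v^*\le p\le N^{t+1}$.

Now suppose that the independence number is $\alpha\le N^\eta$, and let $S$ be feasible. Call a vertex $v$ *heavy* if at least $L/(2N)$ features $(v,x)$ belong to $S$. The other vertices account for fewer than $L/2$ selected features. Hence there are at least $p_0/2\ge(\alpha+1)^t$ heavy vertices. By the Ramsey bound $R(t,\alpha+1)\le\binom{\alpha+t-1}{t-1}\le(\alpha+1)^t$, they contain a $t$-clique $Q$.

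The maps on $Q$ that use only selected features give at least $(L/(2N))^t$ rows that are distinct and nonzero on $S$. Thus $v^*\ge2^{-t}N^{t^2-t}$. The quotient of the two bounds is $2^{-t}N^{t^2-2t-1}$, which exceeds $n^{1-\varepsilon}$ once $t$, and then $N$, are large enough. □

## 4 Strengthening the lower bound

Both remaining parts of Theorem 1 go through a problem on graphs. Given an integer $\Lambda$, put
$$W=\Lambda^3,\qquad \kappa=\lceil\log W\rceil+2.$$
A graph $G$, with its vertices partitioned into $t$ independent sets called *colors*, is *admissible* if
$$2\kappa\le t\le\Lambda\qquad\text{and}\qquad |V(G)|^\kappa\le2^\Lambda .$$
It is *sparse* if every nonempty set of at most $W$ vertices contains a vertex with fewer than $t/2$ neighbors in that set.

### 4.1 From graphs to data matrices

The following proposition turns the difference between a graph with a $t$-clique and a sparse graph into a gap of order $n/(t\kappa)$.

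**Proposition 1.** *Let $G$ be admissible, $\Lambda$ large, $R=2^\Lambda$ and $p=\binom t\kappa$. In randomized time $2^{O(\Lambda)}$, one can either certify that $G$ has no $t$-clique, or build a binary instance with $m\le n=tR+1$ such that:*

*i. if $G$ has a $t$-clique, then $v^*\le\kappa p$;*

*ii. if $G$ is sparse, then $v^*\ge Rp/64$ with high probability.*

*In particular, a polynomial-time algorithm with ratio less than $n/(128t\kappa)$ distinguishes the two cases in randomized time $2^{O(\Lambda)}$.*

*Proof.* The features are the $\kappa$-cliques of $G$, so $m\le R$. If $m<p$, then $G$ has no $t$-clique. Otherwise, draw independent fair bits $z_{v,i}$ for $v\in V(G)$ and $i\in[R]$.

There is one zero row, and one row $(j,i)$ for each color $j$ and each $i\in[R]$. The entry of row $(j,i)$ in feature $Q$ is $z_{v,i}$ if $Q$ contains a vertex $v$ of color $j$, and zero otherwise. This is well defined, since a clique has at most one vertex of each color.

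Suppose that $\{v_1,\dots,v_t\}$ is a clique, with $v_j$ of color $j$, and select its $p$ subsets of size $\kappa$. On these features, row $(j,i)$ is either zero or the indicator of the $\kappa p/t$ subsets that contain $v_j$. Joining equal rows, and the at most $t$ distinct nonzero rows to the zero row, proves i.

Now let $G$ be sparse. From any set of at most $W$ vertices, we can successively delete vertices with fewer than $t/2$ remaining neighbors. Counting each clique at its first deleted vertex, the number of $\kappa$-cliques in the set is at most
$$W\binom{\lfloor t/2\rfloor}{\kappa-1}\le W2^{-(\kappa-1)}\binom t{\kappa-1}\le\frac p2. \tag{1}$$

Fix a feasible $S$, and let $d_v$ be the number of its features that contain $v$. Call $v$ *light* if $d_v\le\kappa p/W$. Since $\sum_vd_v=\kappa p$, fewer than $W$ vertices are not light. By (1), at least $p/2$ features of $S$ contain a light vertex.

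Let $D_j$ be the sum of $d_v$ over the light vertices of color $j$, so that $\sum_jD_j\ge p/2$. Call $j$ *active* if $D_j\ge p/(4t)$. Then
$$\sum_{j\text{ active}}D_j\ge p/4. \tag{2}$$

Let $j$ be active and let $y\in\{0,1\}^S$ be fixed. The distance on $S$ from row $(j,i)$ to $y$ is at least
$$\sum_{v\text{ light of color }j}\ \ \sum_{Q\in S:\,v\in Q}|z_{v,i}-y_Q|.$$
The inner sums are independent, lie in $[0,d_v]$ and have mean $d_v/2$. By Hoeffding's inequality, the distance is at most $D_j/4$ with probability at most
$$\exp\Big(-\frac{D_jW}{8\kappa p}\Big)\le\exp\Big(-\frac W{32\kappa t}\Big)\le\frac1{16n}.$$
The last step uses $t\le\Lambda$, $\kappa=O(\log\Lambda)$ and $\log n=O(\Lambda)$.

Reveal the rows of the active colors one at a time, by nondecreasing $D_j$. Call a row of color $j$ *good* if its distance to every earlier row exceeds $D_j/4$. Different rows use different bits. Hence, conditionally on the earlier rows, each row fails to be good with probability at most $1/16$.

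The probability that a given active color has fewer than $R/2$ good rows is therefore at most $2^R16^{-R/2}=2^{-R}$. Moreover, $p\le\Lambda^\kappa=2^{O(\log^2\Lambda)}$, so $tm^p2^{-R}\to0$. With high probability, then, every active color has at least $R/2$ good rows, simultaneously for all $S$.

By the chosen order, a good row of color $j$ is at distance more than $D_j/4$ from every other good row. Doubling a minimum spanning tree and taking shortcuts gives a closed tour through the good rows. By (2),
$$2\,\mathrm{MST}(S)\ge\sum_{j\text{ active}}\frac R2\cdot\frac{D_j}4\ge\frac{Rp}{32}.$$
This proves ii. The last assertion follows from $R/(64\kappa)\ge n/(128t\kappa)$. □

### 4.2 Graphs based on 3SAT

We use the PCP theorem of Dinur [2007], in the form of Theorem 6 of Manurangsi [2026]. There are constants $a,D,\varepsilon_0>0$ and a polynomial-time map from 3SAT formulas with $M$ clauses to 3SAT formulas $\psi$ with the following properties:

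- $\psi$ has $\nu=O(M\log^aM)$ variables, each occurring in at least one and at most $D$ clauses;
- satisfiable formulas are mapped to satisfiable formulas;
- unsatisfiable formulas are mapped to *far* formulas, for which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

Taking disjoint copies, we may assume $\nu\ge M$.

A *conflict* is either a pair of complementary literals or the set of negations of the literals of a clause. The next proposition is a variant of the counting argument of Manurangsi [2026].

**Proposition 2.** *Let $\beta=\varepsilon_0/(18D)$. If $\psi$ is far, every set $A$ of exactly $\nu$ literals contains at least $\beta\nu$ pairwise disjoint conflicts.*

*Proof.* Let $u$ be the number of variables with both literals in $A$. It equals the number of variables absent from $A$. If $u\ge\varepsilon_0\nu/(6D)$, the complementary pairs suffice.

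Otherwise, take an assignment whose true literal belongs to $A$ for every variable that is present. It violates at least $\varepsilon_0\nu/3$ clauses, and at most $\varepsilon_0\nu/6$ of these contain an absent variable. Each of the others gives a conflict inside $A$. A clause shares a variable with at most $3D$ clauses, itself included, so a greedy choice gives $\beta\nu$ disjoint conflicts. □

The construction below first samples partial assignments to obtain a graph without large bicliques, following Manurangsi [2026] and Chalermsook et al. [2017]. It then deletes edges at random to make this graph sparse.

**Proposition 3.** *Let $\nu$ be large and let $h$ be a power of two with $\log^5\nu\le h\le\nu^{1/20}$. Put $t=2h^7$ and $\Lambda=\lceil\nu/\sqrt h\rceil$. In randomized time $2^{O(\Lambda)}$, one can build an admissible graph $G$ which, with high probability, has a $t$-clique if $\psi$ is satisfiable and is sparse if $\psi$ is far.*

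*Proof.* Put
$$b=\Big\lfloor\frac{\beta\nu}{4th^3}\Big\rfloor,\qquad\theta=2^{-b},\qquad L=2^{2tb}.$$
Then $\log L=\Theta(\nu/h^3)$, $\theta^t=L^{-1/2}$ and $e^{-\beta\nu/h^3}\le L^{-2}$.

For a set $X$ of literals, let $\mu(X)=h^{-|X|}(1-1/h)^{\nu-|X|}$. On the subsets of any set of $\nu$ literals, $\mu$ is the distribution obtained by including each literal independently with probability $1/h$.

Consider all pairs $(j,X)$ such that $j\in[t]$, $|X|\le2\nu/h$ and $X$ contains no conflict. Retain each of them independently, as a vertex of color $j$, with probability $L\mu(X)\le Le^{-\nu/h}\le1$. Let $H$ join $(j,X)$ and $(j',X')$ when $j\ne j'$ and no literal of $X$ has its negation in $X'$. Obtain $G$ by keeping each edge of $H$ independently with probability $\theta$.

At most $t(eh)^{2\nu/h}$ pairs are considered, and $\kappa=O(\log\nu)$. Thus $\kappa\log|V(G)|=O(\nu\log^2\nu/h)$, which is at most $\Lambda$. Also $2\kappa\le t\le\Lambda$. Hence $G$ is admissible and the time bound holds.

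Suppose that $\psi$ is satisfiable, and let $A$ be the set of true literals of a solution. No subset of $A$ contains a conflict. By Markov's inequality, the subsets of size at most $2\nu/h$ have total measure at least $1/2$. Build a clique from these subsets, one color at a time. At step $j$, each $(j,X)$ is retained and joined to all previous choices, independently, with probability at least $L\mu(X)\theta^t=\mu(X)\sqrt L$. The process fails with probability at most $t\exp(-\sqrt L/2)\to0$.

Suppose now that $\psi$ is far, and let $A$ be any set of $\nu$ literals. By Proposition 2, the expected number of vertices $(j,X)$ with $X\subseteq A$ is at most
$$tL(1-h^{-3})^{\beta\nu}\le t/L\le L^{-1/2}.$$
Put $r=\lceil6\nu/\log L\rceil=O(h^3)$. The probability that there are at least $r$ such vertices is at most $L^{-r/2}\le2^{-3\nu}$. There are at most $4^\nu$ sets $A$, so with high probability this happens for none of them. Fix $H$ with this property.

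Then $H$ contains no $K_{r,r}$. Indeed, let $A_1$ and $A_2$ be the sets of literals used by the two sides of such a subgraph. The set $A_1$ contains no negation of a literal of $A_2$, so $|A_1|+|A_2|\le2\nu$. One side would thus lie within a set of $\nu$ literals.

Put $d=t/2$. We count the sets $U$ of $w\le W$ vertices that induce minimum degree at least $d$ in $H$. In a random order of $U$, each vertex has fewer than $r$ earlier neighbors with probability at most $r/d$. So some order has at most $rw/d$ such exceptional vertices.

There are at most $2^w$ choices for their positions, and at most $|V(H)|\le2^\nu$ choices for each of them. Any other vertex is specified by the positions of $r$ earlier neighbors and by one of their fewer than $r$ common neighbors. The number of sets $U$ is therefore at most $(2rW^r2^{\nu r/d})^w$.

For each $U$, the probability that at least $dw/2$ of its edges remain in $G$ is at most $(w^2\theta)^{dw/2}\le(W^dL^{-1/8})^w$. Hence $G$ fails to be sparse with probability at most
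$$\sum_{w\ge1}\big(2rW^{r+d}\,2^{\nu r/d}\,L^{-1/8}\big)^w.$$
Here $\log(2rW^{r+d})=O(h^7\log\nu)$ and $\nu r/d=O(\nu/h^4)$. Both are $o(\log L)$, so the sum tends to zero. □

*Proof of Theorem 1.ii.* For large $\nu$, we have $128t\kappa<h^8$. By Propositions 1 and 3, a polynomial-time algorithm with ratio at most $n/h^8$ therefore distinguishes satisfiable from far formulas in randomized time $2^{O(\nu/\sqrt h)}$.

We may assume $\varepsilon\le1/2$. Let $h$ be the largest power of two not exceeding $\nu^{\varepsilon/10}$. Since $\log n\ge\Lambda\ge\nu^{4/5}$, we have $(\log n)^\varepsilon\ge h^8$. The running time is $2^{O(\nu^{1-\varepsilon/20})}=O(2^{M^{1-\varepsilon/30}})$, contrary to Hypothesis 1. □

**Remark 2.** *Suppose that, for some constant $b_0$, 3SAT has no bounded-error algorithm running in time $2^{O(M/\log^{b_0}M)}$. Then, for some constant $C$, no polynomial-time algorithm has ratio $n/(\log\log n)^C$ on binary instances.* To see this, take $c\ge\max\{6,2(a+b_0)\}$ and $C=9c$, and repeat the last proof with the largest power of two $h\le\log^c\nu$.

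### 4.3 Graphs based on planted cliques

We use the randomized graph product of Berman and Schnitger [1992]. Its analysis follows Lemmas 4, 5 and 7 of Manurangsi et al. [2021], with a modified union bound because larger vertex sets have to be controlled here.

*Proof of Theorem 1.iii.* Let $\delta$ be as in Hypothesis 2, let $G_0$ be the input graph on $N$ vertices, and put $\lambda=\log N$. Set
$$\Lambda=\Big\lceil\frac{\lambda^2}{(\log\lambda)^{\varepsilon/4}}\Big\rceil,\qquad t=\big\lceil(\log\lambda)^{1+\varepsilon/2}\big\rceil,\qquad\ell=\Big\lceil\frac{240\lambda}{\delta^2t}\Big\rceil .$$
Each color of $G$ has $t\lceil N^{(1-\delta)\ell}\rceil$ vertices. Every vertex $v$ receives a set $X_v$, formed by $\ell$ independent uniform samples from $V(G_0)$. Vertices $u,v$ of different colors are adjacent when $X_u\cup X_v$ is a clique of $G_0$.

For large $N$, we have $|V(G)|\le N^{(1-3\delta/4)\ell}$ and $\kappa=\Theta(\log\lambda)$. Hence $\kappa\ell\lambda\le\Lambda$ and $2\kappa\le t\le\Lambda$, so $G$ is admissible.

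If a clique is planted, each color has a set $X_v$ inside it, except with probability at most $e^{-t}$. So $G$ has a $t$-clique with high probability.

Now let $G_0$ be distributed as $\mathcal G(N,1/2)$. We first claim that, with high probability, every set $U$ of $w\le W$ vertices satisfies
$$\Big|\bigcup_{v\in U}X_v\Big|\ge\delta w\ell/4. \tag{3}$$
Each of the $w\ell$ samples repeats an earlier one with conditional probability at most $W\ell/N$, and $W\ell=N^{o(1)}$. Thus (3) fails for a given $U$ with probability at most
$$2^{w\ell}(W\ell/N)^{(1-\delta/4)w\ell}\le N^{-(1-\delta/2)w\ell}.$$
Summing over all $U$ gives at most $\sum_{w\ge1}N^{-\delta w\ell/4}\to0$. Fix sets $X_v$ that satisfy (3). They are independent of $G_0$.

Put $d=\lceil t/2\rceil$. If $G$ is not sparse, there are a set $U$ of $w\le W$ vertices and, for each of its vertices, a list of $d$ neighbors in $U$. There are at most $(N^\ell W^d)^w\le2^{2\lambda\ell w}$ possible configurations of this kind.

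Fix one of them. By (3) applied to the lists, each element of $\bigcup_{v\in U}X_v$ must be adjacent in $G_0$ to at least $\delta d\ell/4-1\ge\delta d\ell/5$ prescribed vertices. By (3) applied to $U$, the configuration prescribes at least
$$\delta^2wd\ell^2/40\ge3\lambda\ell w$$
edges of $G_0$. Hence $G$ fails to be sparse with probability at most $\sum_{w\ge1}2^{-\lambda\ell w}\to0$.

Finally, $\log\log n\ge\log\lambda$, so $128t\kappa<(\log\log n)^{2+\varepsilon}$ for large $N$. By Proposition 1, an algorithm with the stated ratio detects the planted clique in time $2^{O(\Lambda)}=N^{o(\log N)}$, contrary to Hypothesis 2. □

## 5 Approximation algorithm

In this section the instance is metric. Let $(S^*,T^*)$ be an optimal pair of a feature set and a tree, and let $\Delta_k=\max_{i,j}c^k_{ij}$. The triangle inequality gives $\sum_{k\in S^*}\Delta_k\le v^*$. Selecting the $p$ smallest values $\Delta_k$ therefore has ratio $n-1$.

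To improve on this, we show that the features of $S^*$ fall into few types, and that one feature of each type provides a good partition of the individuals for the whole type. The types are unknown, but a greedy procedure finds partitions that are almost as good.

For a partition $P$ of $V$, define
$$e(k,P)=\sum_{C\in P}\min_{u\in V}\sum_{i\in C}c^k_{iu}.$$
This value is at most $n\Delta_k$, and it does not increase when $P$ is refined. Averaging over $u\in C$, and then using the triangle inequality, gives
$$e(k,P)\le\sum_{C\in P}\frac1{|C|}\sum_{i\in C}\sum_{j\in C}c^k_{ij}\le2e(k,P). \tag{4}$$

**Proposition 4.** *For every $S\subseteq K$ and every partition $P$,*
$$\mathrm{MST}(S)\le\sum_{k\in S}\big(2e(k,P)+|P|\Delta_k\big).$$

*Proof.* Join each class by a star whose center is uniformly random in the class. For feature $k$, the expected length of these stars is the middle term of (4). Connect the centers by $|P|-1$ further edges. □

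Fix an integer $s$ with $2\le s\le n$. Put $q=16^s$ for Manhattan instances, and $q=(s+1)^{s^2}$ for general metric instances.

For each feature $f$, choose $s$ centers by the farthest-first rule of Gonzalez [1985]: each new center maximizes its $c^f$-distance to the previous ones. Assigning every individual to a nearest center gives a partition $P_f$ with at most $s$ classes. Define
$$w(k,f)=2e(k,P_f)+\frac ns\Delta_k.$$

**Proposition 5.** *The set $S^*$ can be partitioned into at most $q$ groups $S^*_\tau$, with features $f_\tau\in S^*_\tau$, so that*
$$\Phi^*:=\sum_\tau\sum_{k\in S^*_\tau}w(k,f_\tau)\le\frac{34n}s\,v^*.$$

*Proof.* Number the individuals in a preorder of $T^*$, and put $\pi_k=\sum_{i<n}c^k_{i,i+1}$. Then $\Delta_k\le\pi_k$ and $\sum_{k\in S^*}\pi_k\le2v^*$. Let $d^k=c^k/\pi_k$, with $d^k=0$ when $\pi_k=0$.

Every class of $P_f$ has $d^f$-diameter at most $2/s$. Indeed, let $\rho>0$ be the largest $d^f$-distance from an individual to its center. The centers and that individual are $s+1$ points at mutual distances at least $\rho$. Visiting them in the order of the numbering gives $s\rho\le1$.

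Split $1,\dots,n$ into $s$ nonempty consecutive blocks of size at most $\lceil n/s\rceil$. Let $r_1,\dots,r_s$ be their first elements, and let $r(i)$ be the first element of the block of $i$. Each block has at most $n/s$ other elements, and the $d^k$-lengths of the blocks sum to at most one. Hence
$$\sum_id^k(i,r(i))\le n/s. \tag{5}$$

We next define at most $q$ types so that features $k,f$ of the same type satisfy
$$|d^k(r_a,r_b)-d^f(r_a,r_b)|\le2/s\qquad\text{for all }a,b\in[s]. \tag{6}$$

For metric instances, the type of $k$ is the array $(\lfloor s\,d^k(r_a,r_b)\rfloor)_{a,b}$. Its entries lie in $\{0,\dots,s\}$.

For Manhattan instances, write $d^k(i,j)=|x_i-x_j|$ with $x_1=0$, and let the type be $(y_b)_{b\in[s]}$, where $y_b=\lfloor sx_{r_b}\rfloor$. Then $y_1=0$ and $\sum_{b<s}|y_{b+1}-y_b|\le2s$. There are at most $2^{s-1}\binom{3s-1}{s-1}\le16^s$ such sequences. In both cases (6) holds.

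Group $S^*$ by type and choose any $f_\tau$ in each group. Let $k$ and $f$ have the same type, and put $g(i)=d^k(i,r(i))+d^f(i,r(i))$. For $i,j$ in one class of $P_f$, the triangle inequality and (6) give
$$d^k(i,j)\le g(i)+g(j)+d^f(i,j)+\frac2s\le g(i)+g(j)+\frac4s.$$
By (4) and (5),
$$e(k,P_f)\le\pi_k\Big(2\sum_ig(i)+\frac{4n}s\Big)\le\frac{8n}s\pi_k .$$
Thus $w(k,f)\le17n\pi_k/s$. Summing over $k\in S^*$ completes the proof. □

For a nonempty set $F\subseteq K$, let $w(k,F)=\min_{f\in F}w(k,f)$ and
$$\Phi(F)=\min_{|S|=p}\sum_{k\in S}w(k,F).$$
This value is computed by sorting, and it does not increase when $F$ grows. The following exchange argument is of the kind used for greedy submodular optimization by Nemhauser et al. [1978].

**Proposition 6.** *If $\Phi(F)\ge\Phi^*$, some feature $f$ satisfies*
$$\Phi(F\cup\{f\})-\Phi^*\le(1-1/q)\big(\Phi(F)-\Phi^*\big).$$

*Proof.* Let $S$ attain $\Phi(F)$, and let $\sigma:S^*\to S$ be a bijection that fixes $S^*\cap S$. For each group $\tau$, the set $(S\setminus\sigma(S^*_\tau))\cup S^*_\tau$ has exactly $p$ elements. Therefore
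$$\Phi(F)-\Phi(F\cup\{f_\tau\})\ge\sum_{k\in S^*_\tau}\big(w(\sigma(k),F)-w(k,f_\tau)\big).$$
The right-hand sides sum to $\Phi(F)-\Phi^*$, and there are at most $q$ of them. □

The method is described in Algorithm 1.

> **Algorithm 1: Greedy selection of partitions**
>
> 1. Compute $P_f$ and $w(k,f)$ for all $k,f\in K$.
> 2. Let $F$ consist of one arbitrary feature.
> 3. Repeat $\lceil q\ln s\rceil$ times: add to $F$ a feature $f\in K$ that minimizes $\Phi(F\cup\{f\})$.
> 4. Return a set $S$ of $p$ features with the smallest values $w(k,F)$.

*Proof of Theorem 2.* Take $s=\lfloor\frac15\log\log n\rfloor$ for Manhattan instances, and $s=\lfloor(\log\log n)^\gamma\rfloor$ for metric instances. For large $n$, both choices give $s\ge2$ and $q\le(\log n)^{4/5}$. Consequently,
$$s^{\lceil q\ln s\rceil+2}\le n. \tag{7}$$
The algorithm makes $O(\log n)$ iterations and runs in polynomial time.

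Since $w(k,f)\le3n\Delta_k$, the initial value of $\Phi(F)$ is at most $3nv^*$. By Propositions 5 and 6 and the monotonicity of $\Phi$, the final value satisfies
$$\Phi(F)\le\Phi^*+(1-1/q)^{\lceil q\ln s\rceil}\,3nv^*\le\frac{37n}s\,v^*.$$

Let $P$ be the common refinement of the partitions $P_f$, $f\in F$. By (7), it has at most $n/s$ classes. Also, $e(k,P)\le e(k,P_f)$ for all $k\in K$ and $f\in F$. Proposition 4 now gives
$$\mathrm{MST}(S)\le\sum_{k\in S}w(k,F)=\Phi(F)\le\frac{37n}s\,v^*.\qquad\square$$

## 6 Conclusions

In this work, the NP-hardness of FSMST has been replaced by upper and lower bounds on its approximability. For Manhattan distances, ratio $O(n/\log\log n)$ is attainable in polynomial time. Already on binary data, ratio $n^{1-\varepsilon}$ is excluded unless P = NP, and ratio $n/(\log\log n)^{2+\varepsilon}$ is excluded under the Strongish Planted Clique Hypothesis. The guarantee of Algorithm 1 is asymptotic, and it is not proposed as a substitute for exact methods on instances of practical size.

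The exact exponent of $\log\log n$ is not determined here. For Manhattan distances it lies between 1 and 2 under Hypothesis 2. It also remains open whether a lower bound of the form $n/(\log\log n)^{O(1)}$ follows from Hypothesis 1 alone.
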